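# FITTED CFG: PRODUCT BOUNDS AND RELATIVE ACCURACY

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted classifier-free guidance (CFG) alters one coefficient of the guided DDIM step. For ordered, commuting Gaussian denoisers, its accumulated log-relative error is known to be first order in the largest log-noise step, however long the horizon. The existing proof expands each step to second order and sums a variance under exponential tilting. We give a shorter proof that needs no expansion. A product inequality separates the conditional and marginal denoisers, and the logarithm of each resulting factor is an integral of a monotone function. The theorem then follows from one fact: translating a $[0,1]$-valued function by $c$ changes its integral over an interval by at most $|c|$. The argument covers every mesh and guidance weight of the original statement. It also reduces the constant from exponential to quadratic in the guidance weight, with the optimal leading coefficient.

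## 1 Introduction

Classifier-free guidance [4] with extra weight $w$ can make a coordinate contract like $\sigma^{1+w}$ as the noise level $\sigma$ falls. *Fitted CFG* [1, 9] adjusts the DDIM step [7] to reproduce this power. The main accuracy result for the method is Theorem 3 of [1]. On an ordered Gaussian pair, it bounds the log-ratio of the numerical and exact contraction factors using only $w$ and the largest log-noise step $H$. We ask how little is needed to prove it.

The proof in [1] splits the error into a frozen-exponent defect and a quadrature error. It bounds the first by the variance of a tilted three-point distribution, localizes that variance to two crossover profiles, and estimates the integral and total variation of each profile. The tilt introduces a factor $e^{(1+w)H}$.

We instead place the one-step factor between two products (Section 3.1). After taking logarithms and summing, both bounds consist of Riemann sums for the same two monotone functions whose integrals give the exact flow. The evaluation points are displaced by multiples of the step, and a single elementary lemma controls the displacement. The entire proof is the coordinate reduction of Section 2 followed by Appendix A.1, and it uses no result of [1].

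The resulting bound is smaller than that of [1] for every $w$ and $H$. Its constant is $w^2/2+O(w)$ for large $w$, and this leading term cannot be lowered (Section 3.2).

## 2 Exact and fitted contraction

**Setup and notation.** Fix $w\ge0$ and put $g=1+w$. Given conditional and unconditional denoisers $D_{\mathrm c},D_{\mathrm u}$, the guided flow is

$$\frac{\mathrm dX}{\mathrm d\sigma}=\frac{X-gD_{\mathrm c}(X,\sigma)+wD_{\mathrm u}(X,\sigma)}{\sigma}.\tag{1}$$

On a mesh $\sigma_0>\dots>\sigma_K>0$, write

$$\lambda_n=-\log\sigma_n,\qquad h_n=\lambda_{n+1}-\lambda_n,\qquad r_n=e^{-h_n}.$$

Sums and products run over $0\le n<K$. With both denoisers evaluated at $(x_n,\sigma_n)$, fitted CFG is

$$x_{n+1}=D_{\mathrm c}+r_n(x_n-D_{\mathrm c})+(r_n^{g}-r_n)(D_{\mathrm u}-D_{\mathrm c}).\tag{2}$$

Let $T_{\mathrm{ex}}$ and $T_{\mathrm{fit}}$ be the maps from level $\sigma_0$ to level $\sigma_K$ defined by (1) and (2). We use the model of [1].

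**Hypothesis 1** (Ordered Gaussian denoisers)**.** For $j\in\{\mathrm c,\mathrm u\}$, $D_j(x,\sigma)=\Sigma_j(\Sigma_j+\sigma^2I)^{-1}x$, where the covariances commute and $0\preceq\Sigma_{\mathrm c}\preceq\Sigma_{\mathrm u}$.

**Coordinate factors.** Both maps are diagonal in a common orthonormal eigenbasis of the covariances. Take a coordinate $\xi$ with conditional and marginal eigenvalues $0\le a\le b$, and define, for all real $\lambda$,

$$A(\lambda)=\frac{e^{-2\lambda}}{a+e^{-2\lambda}},\qquad B(\lambda)=\frac{e^{-2\lambda}}{b+e^{-2\lambda}}.$$

These functions are nonincreasing and satisfy $0\le B\le A\le1$. At $\sigma=e^{-\lambda}$ we have $D_{\mathrm c}=(1-A)\xi$ and $D_{\mathrm u}=(1-B)\xi$. Hence (1) reads $\mathrm d\xi/\mathrm d\lambda=-(gA-wB)\xi$, and the diagonal entry of $T_{\mathrm{ex}}$ is

$$t_{\mathrm{ex}}=\exp\Big(-\int_{\lambda_0}^{\lambda_K}(gA-wB)\,\mathrm d\lambda\Big)\in(0,1].\tag{3}$$

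With $A_n=A(\lambda_n)$ and $B_n=B(\lambda_n)$, substitution into (2) gives the entry of $T_{\mathrm{fit}}$:

$$t_{\mathrm{fit}}=\prod_nG_n,\qquad G_n=(1-A_n)+B_nr_n+(A_n-B_n)r_n^g.\tag{4}$$

Each $G_n$ is a convex combination of $1,r_n,r_n^g$, so it is positive.

## 3 Product bounds and relative accuracy

### 3.1 Relative accuracy from monotonicity

**Theorem 1** (Horizon-independent accuracy with a quadratic constant)**.** *Assume Hypothesis 1. Let $w\ge0$ and $H>0$, and take any mesh with all $h_n\le H$. On every common eigen-coordinate,*

$$-gH\le\log\frac{t_{\mathrm{fit}}}{t_{\mathrm{ex}}}\le\Big(w+\frac{g^2+w^2}{4}\Big)H.\tag{5}$$

*With $C_*(w)=\max\{g,\ w+(g^2+w^2)/4\}$, it follows that*

$$\max_i\Big|\log\frac{t_{\mathrm{fit},i}}{t_{\mathrm{ex},i}}\Big|\le C_*(w)H,\qquad\|T_{\mathrm{fit}}-T_{\mathrm{ex}}\|_{\mathrm{op}}\le e^{C_*(w)H}-1,\tag{6}$$

*and, for any law $\nu$ with finite second moment,*

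$$W_2\big((T_{\mathrm{fit}})_\#\nu,(T_{\mathrm{ex}})_\#\nu\big)\le\big(e^{C_*(w)H}-1\big)\big(\mathbb E_\nu|X|^2\big)^{1/2}.\tag{7}$$

The complete form of Theorem 3 in [1, Appendix B.2] asserts (6) and (7) with $C_*(w)H$ replaced by

$$\varepsilon_H(w)=H\Big[1+2w+e^{gH}(1+H)\frac{g^2+w^2}{4}\Big].$$

For $H\le1$ this is at most $C(w)H$, where $C(w)=1+2w+\frac12e^g(g^2+w^2)$. Termwise comparison gives $C_*(w)H<\varepsilon_H(w)$ for all $w\ge0$ and $H>0$. Theorem 1 therefore contains the full statement, including its explicit constants. At $w=8$, for example, $C_*(w)=44.25$, while $C(w)\approx5.9\times10^5$.

The proof starts from the one-step bounds

$$r^{gA-wB}\le G\le(1-A+Ar^g)(1-B+Br^{-w}),\tag{8}$$

in which the index $n$ is omitted. On each side, one factor depends only on $A$ and the other only on $B$. The accumulated logarithm of each factor can then be compared directly with the corresponding term of (3). The discrepancy is bounded by translating the interval $[\lambda_0,\lambda_K]$. A translation changes an integral only at the two ends of the interval, so the horizon never enters. Appendix A.1 gives the proof, and Table 1 compares its ingredients with those of [1].

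Table 1: **Ingredients of the two proofs.** Both begin with (3)–(4) and deduce the operator and $W_2$ bounds in the same way.

| Stage | Proof in [1] | Present proof |
|---|---|---|
| One step | Variance of a three-point law; exponential tilt; comparison of tilted and untilted variances; second-order Taylor formula | AM–GM; one product identity; one antiderivative |
| Summation | Integrals and total variations of $A(1-A)$ and $B(1-B)$; bounded-variation quadrature for these and for $gA-wB$ | One lemma on monotone functions, applied to $A$ and $B$ |
| Constant for $H\le1$, large $w$ | Order $w^2e^{w}$ | Order $w^2$ |

### 3.2 Dependence on the guidance weight

The next result shows that the short argument loses little. It is not needed for Theorem 1.

**Proposition 1** (Quadratic growth is necessary)**.** *For every $w\ge0$ and $H>0$, the supremum of $\log(t_{\mathrm{fit}}/t_{\mathrm{ex}})$ over $0<a\le b$ and uniform meshes of log step $H$ is at least*

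$$\Big(\frac{g^2+w^2}{4}-\frac12\Big)H.$$

The upper bound in (5) is thus within $(w+\frac12)H$ of the best possible. For each $H$, the optimal constant is $w^2/2+O(w)$ as $w\to\infty$. The examples have $a\ll b$, where the upper bound in (8) is nearly an equality (Appendix A.2).

## 4 Related work

Theorem 3 of [1] is the result reproved here, and its proof there is the only one we know for the full model. The fitted update and the decomposition (4) appear in [1, 9]. The lower bound in (8) and the passage from coordinate factors to operator and $W_2$ bounds are also in [1].

Two special cases have separate proofs by Taylor expansion. Zhang treats unguided DDIM in [8, Appendix E.1], and $a=0<b$ on uniform meshes in [9]; the latter result is also Corollary 2 of [1]. That argument is the closest to ours, since it sums translates of a logistic density arising as the second derivative of the local error. We work with $A$ and $B$ themselves, whose monotonicity accommodates unequal steps.

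Closed-form guided Gaussian flows appear in [2], and small-step error expansions for unguided Gaussian sampling in [5]. Our tools are classical. The upper bound in (8) is an instance of Chebyshev's inequality for oppositely ordered functions [3, pp. 43–44], which we verify directly. Lemma 1 is Newton's sliding-rectangle argument [6, Book I, Lemma III] with evaluation points allowed outside their cells. The contribution of this paper is to use these two facts in place of the second-order analysis.

## 5 Discussion and limitations

When $a=0$, the function $A$ is constant and its terms vanish from the proof. Inequality (11) below then gives $0\le\log(t_{\mathrm{fit}}/t_{\mathrm{ex}})\le w(w+4)H/4$ on every mesh. This does not replace the separate uniform-mesh estimate $(1+h)w(w+2)h/4$ of [1, 9], which is smaller when $w>0$ and $h<2/(w+2)$.

We have not optimized the lower bound in (5) or the linear term in its upper bound. As in [1], the theorem concerns exact, ordered, commuting Gaussian denoisers at positive noise levels. It makes no claim about learned denoisers or image quality.

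## A Proofs

**Organization.** Appendix A.1 proves Theorem 1 from (3) and (4). Appendix A.2 proves Proposition 1.

### A.1 Horizon-independent accuracy

For a function $f$ and a real number $u$, define the error of a displaced Riemann sum,

$$R_f(u)=\sum_nh_nf\big(\lambda_n+\tfrac u2h_n\big)-\int_{\lambda_0}^{\lambda_K}f(\lambda)\,\mathrm d\lambda.$$

**Lemma 1** (Displaced Riemann sums)**.** *If $f:\mathbb R\to[0,1]$ is nonincreasing, all $h_n\le H$, and $u\ge0$, then*

$$R_f(u)\ge-\tfrac u2H,\qquad R_f(-u)\le\big(1+\tfrac u2\big)H.$$

*Proof.* For every real $c$, the quantity

$$\Delta_f(c):=\int_{\lambda_0}^{\lambda_K}\big[f(\lambda+c)-f(\lambda)\big]\mathrm d\lambda=\int_0^c\big[f(\lambda_K+s)-f(\lambda_0+s)\big]\mathrm ds\tag{9}$$

satisfies $|\Delta_f(c)|\le|c|$. For $\lambda\in[\lambda_n,\lambda_{n+1}]$,

$$\lambda_n+\tfrac u2h_n\le\lambda+\tfrac u2H,\qquad\lambda_n-\tfrac u2h_n\ge\lambda-\big(1+\tfrac u2\big)H.$$

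Apply $f$, integrate over the cell and sum over $n$. This gives $R_f(u)\ge\Delta_f(\frac u2H)$ and $R_f(-u)\le\Delta_f(-(1+\frac u2)H)$. □

*Proof of Theorem 1.* The lower bound in (8) is the weighted AM–GM inequality for $1,r,r^g$ with weights $1-A,\ B,\ A-B$, since $B+g(A-B)=gA-wB$. For the upper bound, multiply out and use $r^gr^{-w}=r$:

$$(1-A+Ar^g)(1-B+Br^{-w})-G=B(1-A)(1-r^g)(r^{-w}-1)\ge0.\tag{10}$$

The function $1-A_n+A_nr_n^u=(a+\sigma_n^2r_n^u)/(a+\sigma_n^2)$ equals $1$ at $u=0$, and its logarithmic derivative in $u$ is $-h_nA(\lambda_n+\frac u2h_n)$. The same holds with $b,B$ in place of $a,A$. Therefore

$$\log(1-A_n+A_nr_n^g)=-\int_0^gh_nA\big(\lambda_n+\tfrac u2h_n\big)\mathrm du,$$

$$\log(1-B_n+B_nr_n^{-w})=\int_0^wh_nB\big(\lambda_n-\tfrac u2h_n\big)\mathrm du.$$

Take logarithms in (8), sum over $n$, and subtract $\log t_{\mathrm{ex}}$ using (3):

$$-gR_A(0)+wR_B(0)\le\log\frac{t_{\mathrm{fit}}}{t_{\mathrm{ex}}}\le-\int_0^gR_A(u)\,\mathrm du+\int_0^wR_B(-u)\,\mathrm du.\tag{11}$$

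By Lemma 1, $R_A(0)\le H$ and $R_B(0)\ge0$, so the left side is at least $-gH$. By the same lemma, the right side is at most

$$H\int_0^g\frac u2\,\mathrm du+H\int_0^w\Big(1+\frac u2\Big)\mathrm du=\Big(w+\frac{g^2+w^2}4\Big)H.$$

This proves (5).

Since $0<t_{\mathrm{ex}}\le1$, we obtain $|t_{\mathrm{fit}}-t_{\mathrm{ex}}|\le|t_{\mathrm{fit}}/t_{\mathrm{ex}}-1|\le e^{C_*(w)H}-1$. The maps are diagonal in one orthonormal basis, which gives (6). The coupling $(T_{\mathrm{fit}}X,T_{\mathrm{ex}}X)$ with $X\sim\nu$ gives (7). □

### A.2 Necessity of quadratic growth

*Proof of Proposition 1.* For an integer $m\ge1$ and an offset $\theta\in[0,H]$, take

$$K=3m,\qquad\lambda_n=nH,\qquad a=e^{2\theta-4mH},\qquad b=e^{2\theta-2mH}.$$

Let $U_m(\theta)$ be the right side of (11). We show that it approximates the true error, and then compute its average over $\theta$.

We have $B_n(1-A_n)\le a/b=e^{-2mH}$ and $G_n\ge e^{-gH}$. Identity (10) and the inequality $\log(1+x)\le x$ therefore give

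$$0\le U_m(\theta)-\log\frac{t_{\mathrm{fit}}}{t_{\mathrm{ex}}}\le3m\,e^{-2mH}e^{(g+w)H}.\tag{12}$$

The right side tends to zero as $m\to\infty$ and does not depend on $\theta$.

Let $f$ be $A$ or $B$, and let $\varphi$ be the same function at $\theta=0$, so that $f(\lambda)=\varphi(\lambda+\theta)$. Averaging over $\theta$ turns the sum in $R_f(u)$ into $\int_0^{KH}\varphi(\lambda+\frac u2H)\,\mathrm d\lambda$. Hence

$$\frac1H\int_0^HR_f(u)\,\mathrm d\theta=\Delta_\varphi\big(\tfrac u2H\big)-\frac1H\int_0^H\Delta_\varphi(\theta)\,\mathrm d\theta.$$

As $m\to\infty$, $\varphi(s)\to1$ and $\varphi(KH+s)\to0$, uniformly for bounded $s$. By (9), $\Delta_\varphi(c)\to-c$ uniformly for bounded $c$. The average of $R_f(u)$ thus tends to $(1-u)H/2$, uniformly for $u\in[-w,g]$, and

$$\frac1H\int_0^HU_m(\theta)\,\mathrm d\theta\longrightarrow H\int_0^g\frac{u-1}2\,\mathrm du+H\int_0^w\frac{1+u}2\,\mathrm du=\Big(\frac{g^2+w^2}4-\frac12\Big)H.$$

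By (12), the average of $\log(t_{\mathrm{fit}}/t_{\mathrm{ex}})$ has the same limit. Its supremum over $m$ and $\theta$ is at least this value. □
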